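# The Power of Preemption with *k* Machines per Job

Claude

*Autonomous unpublished manuscript*

## Abstract

On unrelated parallel machines, the optimal makespan without preemption is less than 4 times the optimal makespan with preemption (Lin and Vitter), and the constant 4 is best possible (Correa, Skutella, and Verschae). We ask what becomes of this constant when each job may visit $k$ machines instead of one. We show that it is exactly $k/(k-1)$ for every $k\ge2$, so the worst-case ratios are $4,\,2,\,3/2,\,4/3,\ldots$. The upper bound comes from a deterministic polynomial-time rounding method that does not increase a given linear assignment cost.

If every job must run in at most $k$ uninterrupted pieces, we show that the ratio is $1+\Theta(1/k)$. It lies between $k/(k-1)$ and $5/2$ for $k\ge2$, and it is at most $1+3/(k-2)$ for $k\ge3$. These bounds do not depend on the numbers of jobs and machines. We also give applications to generalized assignment and to individual completion times.

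## 1 Introduction

Let $I=\{1,\ldots,n\}$ be a set of jobs and $J=\{1,\ldots,m\}$ a set of machines, and let $p_{ij}>0$ be the processing time of job $i$ on machine $j$. We study the linear program of minimizing $L$ subject to

$$\sum_{j\in J} t_{ij}/p_{ij}=1,\qquad i\in I, \tag{1}$$

$$\sum_{i\in I} t_{ij}\le L,\qquad j\in J, \tag{2}$$

$$\sum_{j\in J} t_{ij}\le L,\qquad i\in I, \tag{3}$$

where $t_{ij}\ge0$ is the time that job $i$ spends on machine $j$. We call a nonnegative matrix satisfying (1) an *allocation*. Its column sums are the machine *loads*, and its row sums are the job *lengths*. Given assignment costs $c_{ij}$, its *cost* is $\sum_{i,j}c_{ij}t_{ij}/p_{ij}$. Data are assumed rational whenever we speak of running time.

In a *schedule*, a machine runs at most one job at a time, and a job runs on at most one machine at a time. Lawler and Labetoulle [LaL] show that every allocation satisfying (2) and (3) is realized by a preemptive schedule of makespan at most $L$, computable in polynomial time. The optimum $\widehat L$ of the program is therefore the optimal preemptive makespan.

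Lin and Vitter [LiV, Theorem 13] prove that the optimal nonpreemptive makespan is less than $4\widehat L$. They credit this application of their filtering method to Shmoys and Tardos. Correa, Skutella, and Verschae [CSV] show that 4 cannot be improved. The factor-4 conversion remains in use as a subroutine for limiting preemption, for example in the recent online algorithm of Blue, Im, and Lindermayr [BIL].

These results compare a job that stays on one machine with a job that may visit all of them. How much of the factor 4 is recovered if each job may visit two machines, or $k$? A basic solution of (1)–(3) has at most $2n+m$ positive entries, but this bounds only the total, and a single job may still be spread very widely. To our knowledge, neither this question nor its analogue for $k$ uninterrupted pieces has been studied on unrelated machines, and 4 was the best stated bound for both.

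Our main result is the exact ratio $k/(k-1)$ for $k\ge2$ machines per job. Our second result is that $\Theta(1/\epsilon)$ preemptions per job are sufficient, and in the worst case necessary, for makespan $(1+\epsilon)\widehat L$.

Filtering removes the slow machines of a job and scales up what remains, which multiplies the loads. Our method avoids this rescaling. It has four phases:

**Phase 1** Solve (1)–(3), with a bound on the cost if desired.

**Phase 2** [Confine.] Restrict each row of the solution to a small polytope on which the work and the length of the job are constant. The vertices of this polytope are sparse, and on each face the total amount by which the coordinates can grow is at most proportional to the dimension.

**Phase 3** [Round.] Move all rows to vertices, releasing the load constraints one at a time.

**Phase 4** [Timetable.] Turn the allocation into a schedule. If only machines are counted, [LaL] suffices. If pieces are counted, we round once more and compute a sequence of stable matchings.

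Section 2 treats the number of machines per job, and Section 3 the number of pieces. Section 4 gives two further applications, and Section 5 lists what remains open.

## 2 Few Machines per Job

Suppose that the code and data of a job must be installed on every machine that it visits. It is then natural to limit the number of those machines. Let $L_k$ be the optimal makespan over preemptive schedules in which every job uses at most $k$ machines. Thus $L_1$ is the optimal nonpreemptive makespan.

The following two theorems are proved in Sections 2.2 and 2.3.

**Theorem 1** *Let $k\ge2$, and let $t$ be an allocation with all loads and lengths at most $L$. In deterministic polynomial time we can find a schedule in which every job uses at most $k$ machines, whose cost is at most that of $t$, and whose makespan is less than $\frac{k}{k-1}L$.*

**Theorem 2** *For every $k\ge2$ and every $\alpha<k/(k-1)$, there is an instance with $L_k>\alpha\widehat L$. This remains true if the $k$ parts of a job may run simultaneously.*

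**Corollary 1** *For every $k\ge2$, the supremum of $L_k/\widehat L$ over all instances is $k/(k-1)$.*

For $k=1$, no constant factor is compatible with preserving the cost of an allocation. Take one job with time 1 and cost 1 on one machine, and time $Z>1$ and cost 0 on another. Doing a fraction $1/Z$ on the second machine gives makespan below 2 and cost below 1. A one-machine schedule of cost below 1 has makespan $Z$.

Earlier work on limited splitting mostly concerns more restricted machines. Braun and Schmidt [BrS] determine the ratio on identical machines when the total number of preemptions is bounded. Krysta, Sanders, and Vöcking [KSV] and Shachnai, Tamir, and Woeginger [STW] give algorithms for uniform machines under per-job limits on splitting and on preemption, respectively.

### 2.1 Rounding in Narrow Polytopes

Let $P\subset\mathbb R^m$ be a polytope and let $z\in P$. We write $F(z)$ for the smallest face of $P$ containing $z$, and we define

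$$e_j(z)=\max_{y\in F(z)}y_j-z_j\ \ge 0 .$$

**Definition 1** Let $\gamma>0$. The polytope $P$ is *$\gamma$-narrow* if $\sum_j e_j(z)\le\gamma\dim F(z)$ for every $z\in P$.

The next lemma is a geometric form of iterative relaxation [BeF, SiL]. The rule of releasing a machine once its possible overload is small has been used for assignment problems in [KMRT] and [Ban]. The linear dependence that gives strict inequality is in the style of [SiL].

**Lemma 1** *Let $P_1,\ldots,P_n\subset\mathbb R^m$ be $\gamma$-narrow polytopes given by linear inequalities. Given points $z_i\in P_i$ and a linear cost function on $P_1\times\cdots\times P_n$, we can find in polynomial time vertices $v_i\in P_i$ of no greater total cost such that*

$$\sum_i v_{ij}\le\sum_i z_{ij}+\gamma,\qquad j\in J. \tag{4}$$

*If the sum of the coordinates is constant on each $P_i$, then (4) is strict.*

*Proof:* Let $b_j=\sum_i z_{ij}$ be the initial loads. Start with $A=J$ and $F_i=P_i$, and repeat the following steps.

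1. Replace $(z_1,\ldots,z_n)$ by a minimum-cost vertex of
$$Q=\Bigl\{(y_1,\ldots,y_n)\in F_1\times\cdots\times F_n\ \Bigm|\ \sum_i y_{ij}=b_j\text{ for all }j\in A\Bigr\},$$
and set $F_i=F(z_i)$ for each $i$.
2. If $A$ is empty, output the current points. Otherwise delete from $A$ an index $j$ that minimizes $E_j=\sum_i e_j(z_i)$ over $A$.

The current point is always feasible for the next program, so the cost never increases. The faces $F_i$ only shrink. There are $m+1$ iterations, and each solves polynomially many linear programs whose coefficients come from the input and the numbers $b_j$.

Consider the state after Step 1, and let $V_i$ be the linear space parallel to $F_i$. The map

$$\Phi:V_1\times\cdots\times V_n\to\mathbb R^A,\qquad \Phi(u)_j=\sum_i u_{ij},$$

is injective. Indeed, each $z_i$ lies in the relative interior of $F_i$, so a nonzero $u$ in the kernel would give $z\pm\eta u\in Q$ for small $\eta>0$, whereas $z$ is a vertex of $Q$. By narrowness,

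$$\sum_{j\in J}E_j\ \le\ \gamma\sum_i\dim F_i\ \le\ \gamma|A|. \tag{5}$$

When $A$ is empty, (5) shows that every $z_i$ is a vertex. Otherwise it shows that the deleted index has $E_j\le\gamma$. At that moment the load of $j$ is $b_j$, and all later points stay in the current faces. Hence the final load of $j$ is at most $b_j+E_j$, which proves (4).

Now assume that coordinate sums are constant, and suppose that the deleted index has $E_j=\gamma$. Then equality holds throughout (5). Thus $\Phi$ is onto, and $E_{j'}=0$ for all $j'\notin A$. A linear function that attains its maximum over a face at a relative interior point is constant on that face. Every vector in $V_i$ therefore vanishes outside $A$. Its coordinates also sum to zero, so the image of $\Phi$ lies in a hyperplane of $\mathbb R^A$, a contradiction. □

### 2.2 The Polytope of a Job

A job is subject to two equations, one for its work and one for its length. The second equation removes a dimension from the faces. The following lemma shows that narrowness survives this loss, provided that the length is an integer.

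**Lemma 2** *Let $t\in\mathbb R^m_{\ge0}$ have integer sum $N\ge1$, and let $s\in\mathbb R^m$. The polytope*

$$P(t,s)=\Bigl\{y\ \Bigm|\ \lfloor t_j\rfloor\le y_j\le\lceil t_j\rceil\text{ for all }j,\quad \sum_j y_j=N,\quad \sum_j s_jy_j=\sum_j s_jt_j\Bigr\}$$

*is 1-narrow. Each vertex either is integral or has exactly two nonintegral coordinates, whose fractional parts sum to 1. In particular, each vertex has at most $N+1$ nonzero coordinates.*

*Proof:* Fix $z\in P(t,s)$. Let $S$ be its set of nonintegral coordinates, and let $d=|S|$. Then $F(z)$ consists of the points of $P(t,s)$ that agree with $z$ outside $S$. If $d=0$, there is nothing to prove about narrowness.

Otherwise the fractional parts of $z$ sum to an integer $r\ge1$, and so $d\ge2$. The upper bounds on the coordinates give

$$\sum_j e_j(z)\le d-r .$$

The dimension of $F(z)$ is $d-1$ if $s$ is constant on $S$, and $d-2$ otherwise. The only remaining case is that $r=1$ and $s$ is not constant on $S$.

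In this case, for $y\in F(z)$ the numbers $f_j=y_j-\lfloor z_j\rfloor$, $j\in S$, form a probability vector, and $w=\sum_{j\in S}s_jf_j$ does not depend on $y$. Let $a$ and $b$ maximize and minimize $s$ on $S$. We have $w\ge s_af_a+s_b(1-f_a)$ and $w\le s_bf_b+s_a(1-f_b)$. Hence, throughout $F(z)$,

$$f_a\le\frac{w-s_b}{s_a-s_b},\qquad f_b\le\frac{s_a-w}{s_a-s_b}.$$

These two bounds sum to 1, and each of the other $d-2$ numbers $f_j$ is at most 1. Therefore

$$\sum_j e_j(z)\le 1+(d-2)-r=d-2=\dim F(z).$$

At a vertex the dimension is zero, so $d=0$ or $d=2$. In the latter case $r=1$. In both cases $\sum_j\lceil z_j\rceil\le N+1$, which bounds the number of nonzero coordinates. □

*Proof of Theorem 1:* Let $\ell_i$ be the length of job $i$, let $g_i=\ell_i/(k-1)$, and let $s_{ij}=1/p_{ij}$. Writing $t_i$ and $s_i$ for the rows, put $P_i=g_i\cdot P(t_i/g_i,s_i)$. By Lemma 2, $P_i$ is $g_i$-narrow, and hence $L/(k-1)$-narrow. All its points satisfy (1) and have length $\ell_i$, and its vertices have at most $k$ nonzero coordinates.

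Lemma 1 gives an allocation of no greater cost, with at most $k$ machines per job, unchanged lengths, and loads less than $L+L/(k-1)$. We realize it by the theorem of [LaL]. □

### 2.3 A Matching Lower Bound

We prove Theorem 2 by a recursion that amplifies a small overload from one level to the next, as the construction of [CSV] does for $k=1$. Here each job will be forced to spend one of its $k$ choices on a fast machine shared with many other jobs.

Let $\rho=k/(k-1)$, and let $M$ be a positive integer. We define instances $T_h$, each with a distinguished machine called its root. For now, all unspecified job–machine pairs are forbidden.

- $T_0$ has one machine and one job of processing time 1.
- $T_{h+1}$ has a new root, $M$ new jobs, and $M^2$ disjoint copies of $T_h$. Each new job is given $M$ copies of its own. Its processing time is $k/M$ on the new root and $\rho$ on the root of each of its copies.

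Let each new job spend time $1/M$ on each of its $M+1$ machines. This completes a fraction $1/k+1/\rho=1$ of the job. All loads and lengths are at most $1+1/M$, so $\widehat L\le1+1/M$ for every $h$.

**Lemma 3** *Let $\beta=\rho-\delta$ with $\delta>0$. If an allocation for $T_h$ uses at most $k$ machines per job and has all loads at most $\beta$, then the load of the root is at least $1+h\delta$.*

*Proof:* The claim is clear for $h=0$. Consider such an allocation for $T_{h+1}$. By induction, the jobs of each copy of $T_h$ put load at least $1+h\delta$ on the root of that copy. The room left there is at most

$$g=\beta-1-h\delta=\frac1{k-1}-(h+1)\delta,$$

and $g\ge0$ because the allocation exists.

Since $kg<\rho$, a new job cannot be completed on $k$ of these machines. It must use the new root, and so it uses at most $k-1$ other machines. The fraction of it done on the new root is at least

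$$1-\frac{(k-1)g}{\rho}=\frac{1+(k-1)^2(h+1)\delta}{k}.$$

There are $M$ new jobs, each with processing time $k/M$ on the new root. Its load is thus at least $1+(k-1)^2(h+1)\delta\ge1+(h+1)\delta$. □

*Proof of Theorem 2:* Choose $\beta$ with $\max\{1,\alpha\}<\beta<\rho$. Choose $M$ with $\beta/(1+1/M)>\alpha$, and $h$ with $1+h(\rho-\beta)>\beta$. By Lemma 3, $T_h$ has no allocation with at most $k$ machines per job and loads at most $\beta$. The argument uses no bound on job lengths, so it also covers simultaneous processing.

Finally, give every forbidden pair a finite processing time $Z$. Suppose that such an allocation existed for arbitrarily large $Z$. A subsequence of the matrices $(t_{ij}/p_{ij})$ would converge. Its limit would vanish on forbidden pairs, have at most $k$ nonzero entries per row, and give loads at most $\beta$. This is impossible, so a sufficiently large finite $Z$ works. □

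## 3 Few Pieces per Job

A job that uses only two machines may still alternate between them many times. We call a maximal time interval during which a job runs on one machine a *piece*. Let $L'_k$ be the optimal makespan when every job has at most $k$ pieces, that is, at most $k-1$ preemptions. Clearly $L_k\le L'_k$.

Timing is now a separate difficulty. Lenstra and Vakhania [LeV] show that merely requiring the portion of a job on each machine to be uninterrupted makes the problem $\mathcal{NP}$-hard. For a different objective, the value of jobs that meet their deadlines, Alon, Azar, and Berlin [AAB] show that the loss from a fixed number of preemptions per job grows with $n$. For the makespan, we show that the loss tends to zero uniformly.

**Theorem 3** *Let $k\ge3$, and let $t$ be an allocation with all loads and lengths at most $L$. In time polynomial in $k$ and the input size, we can find a schedule with at most $k$ pieces per job, cost at most that of $t$, and makespan at most $\bigl(1+\frac{3}{k-2}\bigr)L$.*

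**Theorem 4** *Given such an allocation $t$, we can find in polynomial time a schedule with at most two pieces per job, cost at most that of $t$, and makespan at most $\frac52L$.*

The proofs are in Sections 3.2 and 3.3. Together with Theorem 2, they give the following.

**Corollary 2** *Let $\pi_k$ be the supremum of $L'_k/\widehat L$ over all instances. Then $2\le\pi_2\le5/2$, and for $k\ge3$,*

$$1+\frac1{k-1}\ \le\ \pi_k\ \le\ \min\Bigl\{\frac52,\ 1+\frac3{k-2}\Bigr\}.$$

### 3.1 Rounding to a Common Unit

**Lemma 4** *Let $N\ge1$ be an integer, and let $t$ be an allocation with all loads and lengths at most $N$. In polynomial time we can find allocations $t'$ and $t''$, each of cost at most that of $t$, with the following properties.*

*(a) In $t'$, all loads are less than $N+1$ and all lengths are at most $N$. Each row has at most two nonintegral entries, and if it has two, their fractional parts sum to 1.*

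*(b) In $t''$, all loads are less than $N+2$. Each row has at most one nonintegral entry and satisfies $\sum_j\lfloor t''_{ij}\rfloor\le N$.*

*Proof:* Give each job a private dummy column of zero cost, and use it to raise the row sum to exactly $N$. Set $s_{ij}=1/p_{ij}$ on real columns and $s_{ij}=0$ on dummy columns. Apply Lemma 1, in its strict form, to the polytopes $P(t_i,s_i)$, and delete the dummy columns. By Lemma 2, the result $t'$ satisfies (a).

For (b), let $P_i=\{t'_i\}$ if row $i$ has at most one nonintegral entry. Otherwise let $a$ and $b$ be its two nonintegral positions. Let $P_i$ be the segment obtained by varying these two entries between their floors and ceilings while preserving (1).

As one entry increases along this segment, the other decreases. Its endpoints $u,v$ can therefore be named so that $u_a>v_a$ and $u_b<v_b$. At an interior point $z=\lambda u+(1-\lambda)v$,

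$$\sum_j e_j(z)=(1-\lambda)(u_a-v_a)+\lambda(v_b-u_b)\le1.$$

Thus every $P_i$ is 1-narrow, and Lemma 1 gives an allocation $t''$ with loads less than $N+2$.

At an endpoint, at least one of the two entries is integral. The floors in such a row of $t'$ sum to at most $N-1$. Only one entry increases, and not beyond its ceiling, so the floors in $t''$ sum to at most $N$. □

### 3.2 Timetabling by Stable Matchings

We now prove Theorem 3. Let $N=k-2$, scale time so that $L=N$, and take $t''$ from Lemma 4. Split each entry $t''_{ij}$ into $\lfloor t''_{ij}\rfloor$ *units* of length 1 and possibly a *remnant* of length less than 1. Each job has at most $N$ units and at most one remnant.

On each machine, lay the remnants end to end and cut the sequence at the integers, as in McNaughton's rule [McN]. We call the resulting segments *bins*, and we call both units and bins *items*. Then:

- each machine has at most $N+1$ units and at most $N+2$ items;
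- each job occurs in at most two bins, and these belong to the same machine.

The units are the edges of a bipartite multigraph on $I\cup J$ with maximum degree at most $N+1$. By König's edge-coloring theorem, we can color them with $1,\ldots,N+1$ so that units sharing a job or a machine have different colors.

The bins prevent us from using this coloring as a timetable, since one bin may involve many jobs. Instead we use the colors as priorities, following Galvin's proof of the list edge-coloring theorem for bipartite multigraphs [Gal]. The bins can be accommodated by ranking them first at the jobs and last at the machines:

- A job ranks the bins containing it first, followed by its units in increasing order of color.
- A machine lists its units in decreasing order of color, followed by its bins.

Time is divided into slots of length 1. For each slot we run the following version of deferred acceptance [GaS] on the items not yet executed.

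1. Each machine offers the first item on its list that has not been refused in this slot, if there is one.
2. If the job of an offered unit ranks another offered item higher, that unit is refused, and we return to Step 1. Bins are never refused.
3. When no further refusal is possible, all offered items are executed in this slot.

Each unit is refused at most once per slot, so the procedure stops. At that point each machine offers at most one item. Each job is involved in at most one offered item: it cannot have an offered unit together with another offered item, and its bins belong to a single machine. Thus the slot is feasible.

An offered item involving job $i$ is withdrawn only when a better item for $i$ is on offer. Consequently, if a unit is refused, then its job takes part in a better-ranked item executed in the same slot.

**Lemma 5** *Every item is executed within the first $N+3$ slots.*

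*Proof:* A machine with an unexecuted bin executes an item in every slot, because bins are never refused. It has at most $N+2$ items, so all bins are executed within $N+2$ slots.

Now consider a unit of color $c$, with job $i$ and machine $j$. In each slot before its execution, it is either never offered or refused. In the first case, machine $j$ executes a unit of color greater than $c$. In the second case, job $i$ takes part in a unit of color less than $c$ or in a bin. Each item is executed only once, so the number of such slots is at most

$$(N+1-c)+(c-1)+2=N+2.$$

□

Each job runs in at most $N+2=k$ pieces. In the original time scale, the makespan is at most $\frac{N+3}{N}L=\bigl(1+\frac3{k-2}\bigr)L$. This proves Theorem 3.

### 3.3 One Preemption per Job

To prove Theorem 4, scale time so that $L=1$, and take $t'$ from Lemma 4 with $N=1$. Call its positive entries *operations*. All loads are less than 2. Each job has either one operation, or two operations of total length exactly 1. We schedule every operation without interruption in $[0,5/2]$.

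Any $q$ two-operation jobs have total length $q$, so they touch at least $q/2$ machines. By Hall's theorem, we can choose one operation of each such job as its *head* so that no machine has more than two heads. The other operation of the job is its *tail*.

We define two matchings on the heads and tails. The first pairs the two operations of each job. The second pairs operations on the same machine. It pairs the two heads, if there are two. It also sorts the tails by nonincreasing length and pairs the first with the second, the third with the fourth, and so on. A union of two matchings is bipartite. We can therefore label the heads and tails *early* and *late* so that paired operations have different labels.

Starting at time 0, each machine runs its early head, if any, and then its early tails in reverse sorted order. Its late operations are placed symmetrically, ending at time $5/2$. Its one-operation jobs go between these two blocks. Everything fits because the load is less than 2.

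We claim that every early tail starts by time $3/2$. Let $h\le1$ be the length of the early head on its machine, with $h=0$ if there is none. All tails on that machine have total length at most $2-h$. Apart from the early tail that runs last, each early tail is no longer than the late member of the preceding pair, and these late members are distinct. (This is the shifting argument familiar from [ShT].) The early tails other than the last thus have total length at most $(2-h)/2$. Every early tail therefore starts by time

$$h+\frac{2-h}{2}\le\frac32 .$$

An early tail of length $a$ ends by time $3/2+a$. The head of the same job is late and has length $1-a$, so it starts at time $5/2-(1-a)=3/2+a$. The two operations do not overlap. The case of a late tail follows by reversing time. This proves Theorem 4.

## 4 Other Applications

### 4.1 Generalized Assignment with Individual Costs

In the generalized assignment problem, giving task $i$ to agent $j$ costs $c_{ij}$ and uses $r_{ij}$ units of the agent's capacity $b_j$, where $0<r_{ij}\le b_j$. Let $\widehat x$ be a feasible fractional assignment, and let $\widehat C_i=\sum_j c_{ij}\widehat x_{ij}$.

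For nonnegative costs, the filtered program of [LiV] gives each task a single agent of cost at most $(1+\epsilon)\widehat C_i$, with capacities multiplied by $2+1/\epsilon$. Shmoys and Tardos [ShT] reduce this factor to 2, with a guarantee on the total cost only. With $k\ge2$ agents per task, every individual cost can be preserved exactly.

**Theorem 5** *For every $k\ge2$, we can find in polynomial time a fractional assignment $\overline x$ with at most $k$ agents per task such that*

$$\sum_j c_{ij}\overline x_{ij}=\widehat C_i\quad\text{for all }i,\qquad \sum_i r_{ij}\overline x_{ij}\le\frac{k}{k-1}\,b_j\quad\text{for all }j.$$

*The factor $k/(k-1)$ is best possible, even if individual costs are allowed to decrease.*

*Proof:* By Lemma 2, the polytope $\frac1{k-1}P((k-1)\widehat x_i,c_i)$ is $\frac1{k-1}$-narrow, and its vertices have at most $k$ nonzero coordinates. Multiply its $j$th coordinate by $r_{ij}/b_j\in(0,1]$. This preserves faces and their dimensions and does not increase any $e_j$. Applying Lemma 1 and undoing the scaling gives $\overline x$.

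For the lower bound, take one central agent and $M(M-1)$ ordinary agents, all of capacity 1. Each ordinary agent holds a private task of size $1-1/M$, which costs 0 there and 1 elsewhere. There are $M$ further tasks of size 1, each costing 0 on the central agent and 1 elsewhere. In $\widehat x$, each of these is divided equally among the central agent and $M-1$ ordinary agents of its own.

If no individual cost increases, then the private tasks stay in place and all $M$ further tasks use the central agent. If all loads are at most $\beta$, one of these tasks has a share of at most $\beta/M$ there. The rest of it lies on at most $k-1$ ordinary agents, so

$$\beta\ge1-\frac1M+\frac{1-\beta/M}{k-1}.$$

Letting $M\to\infty$ gives $\beta\ge k/(k-1)$. □

### 4.2 Preserving Every Completion Time

Theorem 3 can be combined with the standard division of time into geometrically growing intervals.

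**Theorem 6** *Let $0<\epsilon\le1$, and let $\sigma$ be a preemptive schedule on unrelated machines with completion times $C_i$. There is a schedule with $O(\epsilon^{-2}\log(2/\epsilon))$ pieces per job in which every job $i$ starts no earlier than in $\sigma$ and completes by time $(1+\epsilon)C_i$.*

*Proof:* Let $\delta=\epsilon/4$, let $k=\lceil3/\delta\rceil+2$, and let $\tau_a=(1+\delta)^a$ for $a\in\mathbb Z$. Let $R$ be the least integer with $(1+\delta)^{-R}\le\delta^2$. Define $a_i$ by $\tau_{a_i}<C_i\le\tau_{a_i+1}$. We divide the processing in $\sigma$ into batches, where batch $a$ consists of

- the processing during $[\tau_a,\tau_{a+1}]$ of jobs with $a\le a_i\le a+R$, and
- the processing during $[0,\tau_{a-R}]$ of jobs with $a_i=a$.

The processing of job $i$ is partitioned among the batches $a_i-R,\ldots,a_i$. In batch $a$, all loads and lengths are at most $\delta\tau_a+\tau_{a-R}\le\delta(1+\delta)\tau_a$.

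Regard the portion of each job in batch $a$ as a job of its own. Theorem 3 schedules the batch with at most $k$ pieces per job in time $\delta(1+\delta)^2\tau_a=\tau_{a+3}-\tau_{a+2}$. We place it in the interval $[\tau_{a+2},\tau_{a+3}]$.

All processing moves to a later time. Job $i$ completes by $\tau_{a_i+3}<(1+\delta)^3C_i\le(1+\epsilon)C_i$, and it has at most $(R+1)k=O(\epsilon^{-2}\log(2/\epsilon))$ pieces. □

In particular, release dates remain satisfied, and every monotone norm of the completion times grows by a factor of at most $1+\epsilon$.

## 5 Conclusions

The factor 4 of [LiV] and [CSV] is the first term of the sequence $4,2,3/2,4/3,\ldots$, which gives the exact worst-case loss in makespan from confining each job to $k$ unrelated machines. From the second term on, the assignment cost can be preserved as well.

For $k$ uninterrupted pieces we have found the order of the loss, but not its exact value. We do not know whether $\pi_k=k/(k-1)$, even for $k=2$. For preserving all completion times within a factor $1+\epsilon$, the worst-case number of pieces per job lies between $\Omega(1/\epsilon)$, by Theorem 2, and $O(\epsilon^{-2}\log(2/\epsilon))$, by Theorem 6.

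## References

[AAB] N. Alon, Y. Azar, and M. Berlin, "The Price of Bounded Preemption," *ACM Transactions on Parallel Computing* 8 (2021).

[Ban] N. Bansal, "On a Generalization of Iterated and Randomized Rounding," *Theory of Computing* 20(6) (2024), 1–23.

[BeF] J. Beck and T. Fiala, "'Integer-Making' Theorems," *Discrete Applied Mathematics* 3 (1981), 1–8.

[BIL] M. Blue, S. Im, and A. Lindermayr, "Learning-Augmented Online Scheduling with Parsimonious Preemption," arXiv:2605.23255, 2026.

[BrS] O. Braun and G. Schmidt, "Parallel Processor Scheduling with Limited Number of Preemptions," *SIAM Journal on Computing* 32 (2003), 671–680.

[CSV] J. R. Correa, M. Skutella, and J. Verschae, "The Power of Preemption on Unrelated Machines and Applications to Scheduling Orders," *Mathematics of Operations Research* 37 (2012), 379–398.

[GaS] D. Gale and L. S. Shapley, "College Admissions and the Stability of Marriage," *American Mathematical Monthly* 69 (1962), 9–15.

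[Gal] F. Galvin, "The List Chromatic Index of a Bipartite Multigraph," *Journal of Combinatorial Theory, Series B* 63 (1995), 153–158.

[KMRT] M. Korupolu, A. Meyerson, R. Rajaraman, and B. Tagiku, "Coupled and k-Sided Placements: Generalizing Generalized Assignment," *Mathematical Programming* 154 (2015), 493–514.

[KSV] P. Krysta, P. Sanders, and B. Vöcking, "Scheduling and Traffic Allocation for Tasks with Bounded Splittability," in *Mathematical Foundations of Computer Science*, 2003.

[LaL] E. L. Lawler and J. Labetoulle, "On Preemptive Scheduling of Unrelated Parallel Processors by Linear Programming," *Journal of the ACM* 25 (1978), 612–619.

[LeV] J. K. Lenstra and N. Vakhania, "On the Complexity of Scheduling Unrelated Parallel Machines with Limited Preemptions," *Operations Research Letters* 51 (2023), 187–189.

[LiV] J.-H. Lin and J. S. Vitter, "ε-Approximations with Minimum Packing Constraint Violation," Technical Report CS-92-29, Brown University, 1992. Preliminary version in *Proceedings of the 24th Annual ACM Symposium on Theory of Computing*, 1992, 771–782.

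[McN] R. McNaughton, "Scheduling with Deadlines and Loss Functions," *Management Science* 6 (1959), 1–12.

[STW] H. Shachnai, T. Tamir, and G. J. Woeginger, "Minimizing Makespan and Preemption Costs on a System of Uniform Machines," *Algorithmica* 42 (2005), 309–334.

[ShT] D. B. Shmoys and É. Tardos, "An Approximation Algorithm for the Generalized Assignment Problem," *Mathematical Programming* 62 (1993), 461–474.

[SiL] M. Singh and L. C. Lau, "Approximating Minimum Bounded Degree Spanning Trees to within One of Optimal," in *Proceedings of the 39th Annual ACM Symposium on Theory of Computing*, 2007, 661–670.
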